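# Residual Permutation in High-Dimensional and Highly Correlated Settings: a Central Limit Theorem for Conditional Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Permutation Importance (CPI) resamples a covariate by regressing it on the others and permuting the residuals. Its theory assumes that each covariate is a function of the others plus independent noise. Very few distributions satisfy this exactly. We show that, for generically mixed covariates, it emerges as a limit theorem in high dimension.

The main result concerns an arbitrary density $f$ on $\mathbb R^p$, with no smoothness, convexity or independence. Under a second-moment bound, its conditional laws along random lines are asymptotically Gaussian with a common variance **if and only if** the Fourier transform of $\sqrt f$ concentrates on a thin spherical shell. Both implications come with explicit rates. This is a Fourier dual of the Sudakov–Diaconis–Freedman theorem on random projections.

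For an arbitrary signal of bounded average power observed in Gaussian noise, we then prove that permuting studentized residuals is always asymptotically exact. For smooth log-concave sources, we obtain the optimal squared Hellinger rate $1/p$. Given the conditional means, residual permutation therefore controls the type-I error of every black-box statistic when $n\ll p$. It can fail completely when $n\gg p$.

**Keywords:** variable importance, conditional sampling, residual permutation, central limit theorem, thin shell.

**Notations.** $X^j$ is the $j$-th coordinate of $X$, and $X^{-j}$ collects the others. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\varphi$ for the standard normal density. The total variation distance $\mathrm{TV}$ and the Hellinger distance $h(g_1,g_2)=\|\sqrt{g_1}-\sqrt{g_2}\|_2$ satisfy $\mathrm{TV}\le h\le\sqrt{2\mathrm{TV}}$. The Fourier transform $\mathcal F$ is unitary, with kernel proportional to $e^{-i\xi\cdot s}$. The letter $C$ denotes universal constants, and $p\ge3$ throughout.

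## 1 Introduction

A conditional importance measure compares the data with a version in which $X^j$ is redrawn from its law given $X^{-j}$. This law is hard to learn, so CPI learns only its mean $\nu_{-j}(X^{-j})=\mathbb E[X^j\mid X^{-j}]$. With $X'$ an independent copy of $X$, the population version of its sampler is

$$\widetilde X^j=\nu_{-j}(X^{-j})+\big(X'^j-\nu_{-j}(X'^{-j})\big).\tag{1}$$

Reyero Lobo (2024) proved that (1) is exact for Gaussian covariates, and more generally when

$$X^j=\nu_{-j}(X^{-j})+\epsilon_j,\qquad \epsilon_j\perp\!\!\!\perp X^{-j},\qquad j=1,\dots,p.\tag{2}$$

He also showed that, with an exact sampler, CPI equals twice the LOCO importance (the unnormalized total Sobol index).

### 1.1 Motivation

**A rigid assumption:** Condition (2) requires an additive noise model in both directions for every pair of covariates, given the rest. This happens only exceptionally (see Section 2.1). So exact validity cannot explain why the sampler is useful on non-Gaussian data.

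**High dimension:** A covariate that mixes many sources has a nearly Gaussian marginal law. We ask whether the same is true of its law given all the other covariates. Theorem 3.5 gives a necessary and sufficient condition. The conditional mean remains nonlinear in general (Example A.1), so the answer does not come from approximating $X$ by a Gaussian vector.

**Statistical control:** A test accumulates the error of the sampler over $n$ observations. Corollary 4.3 and Example A.3 determine how large $n$ may be.

### 1.2 Setting

**Assumption 1** (Generic mixing)**.** $X=AS$, where the sources $S\in\mathbb R^p$ have a joint density $f$. The invertible matrix $A$ is independent of $S$, and $AO\overset d=A$ for every orthogonal matrix $O$.

The matrix is drawn once and shared by all observations, and conditional laws of $X$ are understood given $A$. It may have i.i.d. standard Gaussian entries. It may also be a fixed invertible matrix times a uniform rotation. No bound below depends on its condition number, so the covariates can be arbitrarily correlated. The sources need not be independent.

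Fix $j$ and let $\theta=A^{-1}e_j/|A^{-1}e_j|$. By Assumption 1, $\theta$ is uniform on the sphere and independent of $S$. Write $S=z+t\theta$ with $z\perp\theta$, and let $f_{\theta,z}$ be the conditional density of $t$ given $(\theta,z)$. Then $X^{-j}$ is a linear bijection of $z$, and

$$X^j=(Az)^j+t/|A^{-1}e_j|.$$

Thus the law of $X^j$ given $X^{-j}$ is an affine image of $f_{\theta,z}$, with a slope that does not depend on $z$. It suffices to study $f$ along a random line through $S$.

We measure the error of the sampler by

$$\mathrm{err}_j=\mathbb E\big[\mathrm{TV}\big(\mathcal L(\widetilde X^j\mid X^{-j}),\mathcal L(X^j\mid X^{-j})\big)\,\big|\,A\big].$$

The marginal law of the residual is the mixture of its conditional laws. Hence, for any law $Q$, which may depend on $A$,

$$\mathrm{err}_j\le2\,\mathbb E\big[\mathrm{TV}\big(\mathcal L(X^j-\nu_{-j}(X^{-j})\mid X^{-j}),Q\big)\,\big|\,A\big].\tag{3}$$

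## 2 Related work

### 2.1 Residual sampling

The sampler (1) is used by Chamma et al. (2023) for CPI and by Blain et al. (2024) for knockoffs. Reyero Lobo et al. (2025) prove its Wasserstein consistency under (2), and its consistency in total variation for Gaussian data. Berrett et al. (2020) bound the excess type-I error of resampling tests by the total variation error of the sampler. Corollary 4.3 uses their comparison argument.

The rigidity of (2) is known from causal discovery (Hoyer et al., 2009). Under smoothness and non-degeneracy conditions, Zhang and Hyvärinen (2009) show that a reversible additive noise model has its noise in one of three parametric families.

### 2.2 Projections vs sections

Most projections of a high-dimensional vector are nearly Gaussian when its norm concentrates and no direction dominates (Sudakov, 1978; Diaconis and Freedman, 1984). Klartag (2007) proved that this applies to isotropic convex bodies. Hall and Li (1993) and Leeb (2013) condition on a few projections. CPI conditions on $p-1$ projections, which amounts to taking a section of $f$. Sections behave differently: the cube has Gaussian projections, but all its sections are uniform.

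Quadratic expansions of $\log f$ in a spread-out direction appear in local asymptotic normality for independent observations (Le Cam, 1970). They also appear in the scaling theory of Metropolis algorithms for smooth targets (Sherlock, 2013). These are sufficient conditions of a local nature. We know of no earlier criterion for the whole conditional law of a general density.

### 2.3 Borrowed tools

The identities in Lemma 3.2 are integrated Bochner formulas (Bakry and Émery, 1985). Similar ones relate $\Delta\sqrt f$ to $\nabla^2\log f$ in Gianazza et al. (2009). Lemma 3.3 is a form of the Plancherel formula for the X-ray transform (Solmon, 1976). The covariance identity in Theorem 4.1 is a version of the formula for the derivative of the minimum mean squared error (Guo et al., 2011).

## 3 First contribution: a central limit theorem for conditional distributions

We define the criterion in Section 3.1. Section 3.2 shows that it makes $\log f$ locally quadratic along random lines. Section 3.3 excludes distant modes on the same line, and Section 3.4 combines the two facts.

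### 3.1 The Fourier thin-shell condition

By Plancherel's theorem, $|\mathcal F\sqrt f|^2$ is a probability density. Let $\xi$ have this density, independently of $\theta$. If $f$ is $\mathcal N(0,\sigma^2I)$, then $\xi\sim\mathcal N(0,I/(4\sigma^2))$, which explains the normalization below.

**Definition 3.1** (Thin-shell parameters)**.** For $\sigma>0$, let $R=2\sigma|\xi|/\sqrt p$ and

$$\delta^2=\mathbb E\big[(R-1)^2\wedge1\big],\qquad \eta=\mathbb E\big[(R^{-1}-1)_+\big],\qquad K^2=\frac{\mathbb E|S-\mathbb ES|^2}{p\sigma^2}.$$

The distance of the conditional laws to a Gaussian location family is

$$D(f,\sigma)=\mathbb E\Big[\inf_{a\in\mathbb R}\mathrm{TV}\big(f_{\theta,z},\mathcal N(a,\sigma^2)\big)\Big].$$

Thus $D\to0$ is the asymptotic form of (2) with Gaussian noise.

### 3.2 From a thin shell to constant curvature

For a symmetric matrix $H$, the fourth moments of the uniform law on the sphere give

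$$\mathbb E[\theta^\top H\theta]=\operatorname{tr}(H)/p,\qquad \operatorname{Var}(\theta^\top H\theta)\le2|H|^2/p^2.\tag{4}$$

A thin shell means that $\sqrt f$ is nearly an eigenfunction of the Laplacian. Because $\sqrt f$ is nonnegative, this scalar condition controls the whole Hessian of $\log f$.

**Lemma 3.2** (Constant curvature)**.** *Let $u$ be the convolution of a nonnegative $L^2$ function with a Gaussian density, with $\|u\|_2=1$. Write $u^2=e^{-V}$ and suppose that $d:=\|u+4\Delta u/p\|_2\le1/16$. Then, for $S\sim u^2$,*

$$\mathbb E\big[(\theta^\top\nabla^2V(S)\theta-1)^2\big]\le Cd^{2/3}.$$

*Proof.* Write $u=u_0*G$. Each derivative of $u$ has the form $\partial^\alpha u=u_0*(P_\alpha G)$, with $P_\alpha$ a polynomial. Jensen's inequality gives, for every $k\ge1$,

$$u\,|\partial^\alpha u/u|^k\le u_0*(|P_\alpha|^kG)\in L^2.$$

So all derivatives of $V$ have moments of every order under $u^2$. This justifies the integrations by parts below.

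Set

$$H=\nabla^2V,\qquad B=|\nabla V|^2-\Delta V,\qquad U=-4\Delta u/u=2\Delta V-|\nabla V|^2.$$

Then $\mathbb E(U-p)^2=d^2p^2$, $\Delta V=U+B$ and $|\nabla V|^2=U+2B$. Integration by parts gives $\mathbb E[FB]=\mathbb E[\nabla F\cdot\nabla V]$ for every polynomial $F$ in the derivatives of $V$. In particular, $\mathbb EB=0$.

Integrating by parts in $\sum_k\mathbb E|\nabla\partial_kV|^2$, we obtain

$$\mathbb E|H|^2=\mathbb E\big[\nabla V\cdot(H\nabla V-\nabla\Delta V)\big]=-\tfrac12\mathbb E[\nabla V\cdot\nabla U]=-\tfrac12\mathbb E[(U-p)B].\tag{5}$$

Since $2B=|\nabla V|^2-U$, we also have

$$\mathbb EB^2=\tfrac12\mathbb E\big[B|\nabla V|^2\big]-\tfrac12\mathbb E[BU]=\mathbb E[\nabla V^\top H\nabla V]+\mathbb E|H|^2.\tag{6}$$

Let $a=(\mathbb E|H|^2)^{1/2}/p$ and $b=(\mathbb EB^2)^{1/2}/p$. Applying Cauchy–Schwarz to (5) and (6) gives

$$a^2\le db/2,\qquad b^2\le a^2+a(1+d+2b).$$

If $b\ge1$, these imply $b^2\le b^2\big(d/2+4\sqrt{d/2}\big)<b^2$, which is impossible. Hence $b<1$ and $b^2\le5a\le5\sqrt{db/2}$, so that $b\le Cd^{1/3}$.

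By (4) and $\Delta V=U+B$, the expectation in the statement is at most $2a^2+(d+b)^2\le Cd^{2/3}$. $\square$

### 3.3 From constant curvature to a single Gaussian

A mixture of distant Gaussians also has nearly constant curvature. We detect such mixtures through $(\int\sqrt g)^2$, which equals $\sqrt{8\pi}$ for $g=\varphi$.

**Lemma 3.3** (Spread along a random line)**.** *For every density $f$,*

$$\mathbb E\Big[\Big(\int\sqrt{f_{\theta,z}(t)}\,dt\Big)^2\Big]\le\sqrt{2\pi p}\;\mathbb E|\xi|^{-1}.$$

*Proof.* By Tonelli's and Plancherel's theorems,

$$\rho(t):=\mathbb E\int\sqrt{f_{\theta,z}(s)f_{\theta,z}(s+t)}\,ds=\mathbb E\big\langle\sqrt f,\sqrt f(\cdot+t\theta)\big\rangle=\mathbb E\cos(t\,\theta\cdot\xi).\tag{7}$$

The quantity to bound is $\int\rho$, and $\rho\ge0$. The density of $\theta\cdot e_1$ is at most

$$\frac{\Gamma(p/2)}{\sqrt\pi\,\Gamma((p-1)/2)}\le\sqrt{\frac p{2\pi}}.$$

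Therefore, for $\gamma>0$,

$$\int e^{-\gamma^2t^2/2}\rho(t)\,dt=2\pi\,\mathbb E\big[\gamma^{-1}\varphi(\theta\cdot\xi/\gamma)\big]\le\sqrt{2\pi p}\;\mathbb E|\xi|^{-1}.$$

Let $\gamma\to0$ and use monotone convergence. $\square$

**Lemma 3.4** (Stability on the line)**.** *Let $g$ be a positive $C^2$ density on $\mathbb R$ that vanishes at infinity. Put*

$$\varepsilon^2=\int g\,\big((\log g)''+1\big)^2,\qquad \Lambda=\frac1{\sqrt{8\pi}}\Big(\int\sqrt g\Big)^2.$$

*Then $\inf_a\mathrm{TV}(g,\mathcal N(a,1))\le3(\Lambda-1)+C\varepsilon$.*

*Proof.* Taking $C\ge4$, we may assume $\varepsilon\le1$ and $\Lambda\le2$. Translate $g$ so that its maximum is at $0$. Write $g=M\varphi e^w$ with $w(0)=w'(0)=0$, so that $\int g\,(w'')^2=\varepsilon^2$.

Let $J$ be the largest open interval around $0$ on which $|w|<1$. For $t\ge0$ we have

$$\int_0^t(t-s)^2e^{s^2/2}ds\le e^{t^2/2}\int_0^tx^2e^{-xt/2}dx\le Ce^{t^2/2}(1+t)^{-3}.$$

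Since $g\ge M\varphi/e$ on $J$, Taylor's formula and Cauchy–Schwarz give, on the closure of $J$,

$$|w(t)|\le\varepsilon\Big|\int_0^t\frac{(t-s)^2}{g(s)}ds\Big|^{1/2}\le\frac{C\varepsilon}{\sqrt{M\varphi(t)}\,(1+|t|)^{3/2}}.$$

It follows that $|\sqrt g-\sqrt{M\varphi}|\le C\varepsilon(1+|t|)^{-3/2}$ on $J$.

At a finite endpoint $T$ of $J$ we have $|w(T)|=1$, and hence $\sqrt{M\varphi(T)}\le C\varepsilon$. The tail of $\sqrt{M\varphi}$ beyond $T$ then has $L^1$ and $L^2$ norms at most $C\varepsilon$. Altogether,

$$\big\|\sqrt g\,\mathbb 1_J-\sqrt{M\varphi}\big\|_k\le C\varepsilon,\qquad k=1,2.\tag{8}$$

Let $q=\int_{J^c}g$. The case $k=2$ gives $|M-(1-q)|\le C\varepsilon$ and $\|g\mathbb 1_J-M\varphi\|_1\le C\varepsilon$. Therefore

$$\mathrm{TV}(g,\varphi)\le q+C\varepsilon.$$

It remains to bound $q$. As $0$ is the maximum of $g$, we have $\int_{J^c}\sqrt g\ge q/\sqrt{M\varphi(0)}$. Together with the case $k=1$ of (8), this gives

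$$\sqrt\Lambda+C\varepsilon\ge\sqrt M+q/\sqrt{2M}.$$

Squaring, we get $\Lambda+C\varepsilon\ge M+\sqrt2\,q$. Since $M\ge1-q-C\varepsilon$, it follows that $(\sqrt2-1)q\le\Lambda-1+C\varepsilon$. We conclude because $\sqrt2-1>1/3$. $\square$

### 3.4 The main theorem

**Theorem 3.5** (Central limit theorem for conditional distributions)**.** *For every density $f$ on $\mathbb R^p$ and every $\sigma>0$,*

$$D(f,\sigma)\le C\big(\delta^{1/3}+\eta\big)\qquad\text{and}\qquad\delta^2\le C\Big(\sqrt{D(f,\sigma)}+\frac1p\Big).$$

*If $K<\infty$, then $\eta\le3K\delta$. Consequently, along any sequence with $p\to\infty$ and $K$ bounded,*

$$D(f,\sigma)\to0\quad\Longleftrightarrow\quad\frac{2\sigma|\xi|}{\sqrt p}\to1\ \text{ in probability}.$$

*Proof.* By scaling, take $\sigma=1$, so that $R^2=4|\xi|^2/p$.

*First inequality.* Since $D\le1$, we may assume that $\eta\le1$ and that $\delta$ is below a small universal constant. Let $G$ be the density of $\mathcal N(0,8I/p)$ and define

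$$u=c^{-1}e\,(\sqrt f*G),\qquad\text{so that}\qquad\mathcal Fu=c^{-1}e^{1-R^2}\mathcal F\sqrt f,$$

where $c$ makes $\|u\|_2=1$. For all $R>0$,

$$|e^{1-R^2}-1|+|R^2-1|e^{1-R^2}\le C\big(|R-1|\wedge1\big),\qquad R^{-1}e^{2-2R^2}\le1+C(R^{-1}-1)_+.$$

Plancherel's theorem therefore gives $|c-1|\le C\delta$ and

$$\|u-\sqrt f\|_2\le C\delta,\qquad\|u+4\Delta u/p\|_2\le C\delta,\qquad\int R^{-1}|\mathcal Fu|^2\le1+C(\delta+\eta).$$

The density $u^2$ is smooth, positive and vanishes at infinity. So Lemma 3.4 applies to almost all of its conditional densities, with random parameters $\varepsilon$ and $\Lambda$. Lemma 3.2 gives $\mathbb E\varepsilon\le C\delta^{1/3}$, and Lemma 3.3 gives $\mathbb E\Lambda\le1+C(\delta+\eta)$. Averaging Lemma 3.4,

$$D(u^2,1)\le C(\delta^{1/3}+\eta).$$

We now return to $f$. For fixed $\theta$, the conditional laws under $f$ and $u^2$ are at average distance at most $2\,\mathrm{TV}(f,u^2)$. The two laws of $z$ are at distance at most $\mathrm{TV}(f,u^2)$. Hence

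$$D(f,1)\le D(u^2,1)+3\,\mathrm{TV}(f,u^2)\le D(u^2,1)+C\delta.$$

*Second inequality.* For any density $g$ on $\mathbb R$ and any $a$,

$$\Big|\int\sqrt{g(s)g(s+t)}\,ds-e^{-t^2/8}\Big|\le2h\big(g,\mathcal N(a,1)\big).$$

By (7), this gives $|\mathbb E\cos(t\,\theta\cdot\xi)-e^{-t^2/8}|\le C\sqrt D$ for every $t$.

Average this over $t=\sqrt{8k/p}\,|Z|$, where $Z\sim\mathcal N(0,I_p)$ is independent and $k\in\{1,2\}$. Then $t\theta\sim\mathcal N(0,8kI/p)$, so

$$\big|\mathbb Ee^{-kR^2}-(1+2k/p)^{-p/2}\big|\le C\sqrt D.$$

As $(1+2k/p)^{-p/2}=e^{-k}+O(1/p)$, expanding the square yields

$$\mathbb E\big[(e^{-R^2}-e^{-1})^2\big]\le C(\sqrt D+1/p).$$

The claim follows from $|R-1|\wedge1\le C|e^{-R^2}-e^{-1}|$.

*Bound on $\eta$.* Translating $f$ does not change the law of $\xi$, so take $\mathbb ES=0$. Hardy's inequality, applied to $\mathcal F\sqrt f$, gives

$$\mathbb E|\xi|^{-2}\le\frac4{(p-2)^2}\int|\nabla\mathcal F\sqrt f|^2=\frac{4\,\mathbb E|S|^2}{(p-2)^2}.$$

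Thus $\mathbb ER^{-2}\le9K^2$. By Cauchy–Schwarz, $\eta=\mathbb E[(1-R)_+/R]\le3K\delta$. $\square$

Unlike the theorem for projections, this one needs no separate hypothesis excluding dominant directions. In Lemma 3.2, the smallness of $|H|/p$ follows from the thin shell itself.

### 3.5 CPI and LOCO without additive noise

Let $y$ be a square-integrable response and $m(X)=\mathbb E[y\mid X]$. Let $\widetilde X^{(j)}$ be $X$ with its $j$-th coordinate replaced by (1). Given $A$, define

$$\psi_{\rm CPI}=\mathbb E\big[(y-m(\widetilde X^{(j)}))^2-(y-m(X))^2\big],\qquad\psi_{\rm LOCO}=\mathbb E\big[\operatorname{Var}(m(X)\mid X^{-j})\big].$$

**Corollary 3.6** (Validity of the residual sampler)**.** *Under Assumption 1, if $K<\infty$, then*

$$\mathbb E[\mathrm{err}_j]\le C(1+K)\big(\delta^{1/3}+K\delta\big)^{1/2}.$$

*Moreover, $|\psi_{\rm CPI}-2\psi_{\rm LOCO}|\le4\|m\|_\infty^2\,\mathrm{err}_j$ for every response.*

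*Proof.* Take $\sigma=1$. Let $g$ have mean $\nu$ and variance $s^2$, and let $q=\mathrm{TV}(g,\mathcal N(a,1))$. Couple $T\sim g$ and $T'\sim\mathcal N(a,1)$ with $\mathbb P(T\ne T')=q$. The variable $(T'-a)-(T-\nu)$ is centered and equals $\nu-a$ when $T=T'$. Hence $(1-q)|\nu-a|\le(1+s)\sqrt q$.

Treating $q\le1/2$ and $q>1/2$ separately, we get

$$\mathrm{TV}(g,\mathcal N(\nu,1))\le C(1+s)\sqrt q.$$

For $g=f_{\theta,z}$ we have $\mathbb Es^2\le K^2$. The first claim follows from (3), Cauchy–Schwarz and Theorem 3.5.

For the second claim, note that $\psi_{\rm CPI}=\mathbb E[(m(X)-m(\widetilde X^{(j)}))^2]$. The integrand lies in $[0,4\|m\|_\infty^2]$, and its mean under an exact sampler is $2\psi_{\rm LOCO}$. $\square$

## 4 Second contribution: universal sampling and type-I error control

Section 4.1 shows that, for noisy sources, the only obstruction to the sampler is a scale that varies between observations. Sections 4.2 and 4.3 give the optimal rate for log-concave sources and apply it to testing.

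### 4.1 An arbitrary signal observed in noise

Let $S=W+Z$, where $Z\sim\mathcal N(0,I_p)$ is independent of $W$. The signal $W$ may be discrete, multimodal or supported on a manifold. Define

$$\tau(S)=|\nabla\log f(S)|/\sqrt p,\qquad s_j(X^{-j})=\mathbb E\big[\,|X^j-\nu_{-j}(X^{-j})|\ \big|\ X^{-j}\big].$$

The *studentized sampler* is

$$\widetilde X^j=\nu_{-j}(X^{-j})+s_j(X^{-j})\,\frac{X'^j-\nu_{-j}(X'^{-j})}{s_j(X'^{-j})}.\tag{9}$$

**Theorem 4.1** (Universality)**.** *Consider any sequence of such models with $p\to\infty$ and $\mathbb E|W|^2=O(p)$. Let $\nu_{\theta,z}$ be the mean of $f_{\theta,z}$. Under Assumption 1:*

1. *$\mathbb E\,\mathrm{TV}\big(f_{\theta,z},\mathcal N(\nu_{\theta,z},\tau(S)^{-2})\big)\to0$, where the distance is set to $1$ if $\tau(S)=0$.*
2. *The studentized sampler (9) satisfies $\mathbb E[\mathrm{err}_j]\to0$.*
3. *The sampler (1) satisfies $\mathbb E[\mathrm{err}_j]\to0$ if and only if $\tau(S)/\tau(S')\to1$ in probability, where $S'$ is an independent copy of $S$.*

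*Proof.* Write $f=e^{-V}$, and define $H$ and $B$ as in Lemma 3.2. Differentiating the convolution gives

$$\nabla V(S)=\mathbb E[Z\mid S],\qquad H=I-\Sigma,\qquad\text{where }\Sigma=\operatorname{Cov}(Z\mid S).$$

These quantities have moments of all orders. Also $B=\mathbb E[|Z|^2-p\mid S]$, so $\mathbb EB^2\le2p$.

Let $F=|Z-\nabla V(W+Z)|^2$. Gaussian integration by parts in $Z$ gives

$$\mathbb E\big[F\,(|Z|^2-p)\big]=\mathbb E[Z\cdot\nabla_ZF]=2\,\mathbb E\big[Z^\top\Sigma\,(Z-\nabla V(S))\big]=2\,\mathbb E|\Sigma|^2.$$

Since $\mathbb EF^2\le Cp^2$, Cauchy–Schwarz yields $\mathbb E|H|^2\le Cp^{3/2}$, whatever the law of $W$.

Let $g=f_{\theta,z}$, and view $\tau$ as a locally Lipschitz function on the same line. We use (4), the identity $\operatorname{tr}(H)/p=\tau^2-B/p$, and the bound $|\nabla\tau|\le|H|/\sqrt p$. They give

$$\mathbb E\int g\,\Big[\big((\log g)''+\tau^2\big)^2+(\tau')^2\Big]\le\frac{4\,\mathbb E|H|^2+\mathbb EB^2}{p^2}\le\frac C{\sqrt p}.\tag{10}$$

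Since $\mathbb E\tau^2\le1$, we also have

$$\mathbb E\int g\,\big[t^2+((\log g)')^2+\tau^2\big]\le\mathbb E|S|^2/p+2=O(1).\tag{11}$$

Now consider any deterministic sequence $(g_k,\tau_k)$ for which the integral in (10) tends to zero and the integral in (11) stays bounded. The functions $\sqrt{g_k}$ are bounded in $H^1(\mathbb R)$. Along a subsequence, $g_k$ therefore converges locally uniformly to a continuous function $g_\infty$. The second-moment bound gives convergence in $L^1((1+|t|)dt)$, so $g_\infty$ is a density.

Let $J$ be a component of $\{g_\infty>0\}$. On compact subsets of $J$, the functions $\tau_k$ are bounded in $L^2$ and $\tau_k'\to0$ in $L^2$. Along a further subsequence, $\tau_k$ converges locally uniformly on $J$ to a constant $\tau_\infty$. Hence $(\log g_\infty)''=-\tau_\infty^2$ on $J$, in the sense of distributions.

A polynomial cannot tend to $-\infty$ at a finite point, so $J=\mathbb R$. Integrability then forces $\tau_\infty>0$, and $g_\infty$ is Gaussian with variance $\tau_\infty^{-2}$. The means $\nu_k$ and mean absolute deviations $s_k$ of $g_k$ converge to those of $g_\infty$. Thus, for $T_k\sim g_k$,

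$$\mathbb E\,\mathrm{TV}\big(g_k,\mathcal N(\nu_k,\tau_k(T_k)^{-2})\big)+\mathrm{TV}\Big(\mathcal L\Big(\frac{T_k-\nu_k}{s_k}\Big),\mathcal N(0,\pi/2)\Big)\to0.\tag{12}$$

By contradiction, this proves a uniform statement. For all $M,\gamma>0$ there is $\varepsilon>0$ such that the expression in (12) is at most $\gamma$ whenever the integrals in (10) and (11) are at most $\varepsilon$ and $M$.

By Markov's inequality, a random line violates these two bounds with probability $O(1/M)+C/(\varepsilon\sqrt p)$. Let $p\to\infty$, then $M\to\infty$ and $\gamma\to0$. This proves part 1. It also proves part 2, by the analogue of (3) for studentized residuals.

For part 3, suppose that the error of (1) vanishes. Then the centered conditional laws at $S$ and $S'$ are asymptotically equal in total variation. By part 1, so are $\mathcal N(0,\tau(S)^{-2})$ and $\mathcal N(0,\tau(S')^{-2})$, which forces $\tau(S)/\tau(S')\to1$.

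Conversely, if this ratio tends to $1$, then $\sigma\tau(S)\to1$ in probability, where $1/\sigma$ is a median of $\tau(S)$. Part 1 and (3) conclude the proof. $\square$

The scale $\tau(S)$ does not depend on $j$. So a single number per observation accounts for the heteroscedasticity of all the covariates.

### 4.2 The optimal rate for log-concave sources

**Theorem 4.2** (Hellinger rate)**.** *Let $f=e^{-V}$, with $V$ of class $C^2$ and $0\preceq\nabla^2V\preceq LI$. Put*

$$\mathcal I=\mathbb E|\nabla V(S)|^2,\qquad\sigma^2=p/\mathcal I,\qquad r=\mathcal I/L.$$

*Then*

$$\mathbb E\,h^2\big(f_{\theta,z},\mathcal N(\nu_{\theta,z},\sigma^2)\big)\le C/r.$$

*Moreover, $r\ge p^2/(L\,\mathbb E|S-\mathbb ES|^2)$. For sources of unit variance, the bound is thus at most $CL/p$.*

*Proof.* The lower bound on $r$ follows from Cauchy–Schwarz and $\mathbb E[(S-\mathbb ES)\cdot\nabla V]=p$. For the main bound, rescale so that $\sigma=1$. This leaves $r$ unchanged and gives $\mathbb E\Delta V=\mathcal I=p$.

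The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}F\le\mathbb E[\nabla F^\top H^{-1}\nabla F]$ when $H=\nabla^2V\succ0$. Using $|H|^2\le L\operatorname{tr}H$, then (6), then this inequality, we get

$$\mathbb E|H|^2\le L\mathcal I,\qquad\mathbb EB^2\le2L\mathcal I,\qquad\operatorname{Var}|\nabla V|^2\le4\,\mathbb E[\nabla V^\top H\nabla V]\le4L\mathcal I.$$

To be precise, we first obtain these bounds for a symmetric mollification of $V+\gamma|s|^2$. This function is smooth, strictly convex and at least $V$. The bounds pass to $V$ by dominated convergence, because $f$ has exponential tails.

Since $\Delta V=|\nabla V|^2-B$, we have $\operatorname{Var}\Delta V\le12L\mathcal I$. By (4),

$$\mathbb E\big[(\theta^\top H\theta-1)^2\big]\le14/r.$$

It remains to prove that every log-concave density $g=e^{-v}$ on $\mathbb R$, with $v\in C^2$ and mean $\nu$, satisfies

$$h^2\big(g,\mathcal N(\nu,1)\big)\le C\varepsilon^2,\qquad\text{where }\varepsilon^2=\int g\,(v''-1)^2.\tag{13}$$

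We may assume $\varepsilon\le1/4$. Let $M=\sup g$, and let $q_1<q_2$ be the first and third quartiles. By Chebyshev's inequality, the set $\{v''\ge1/2\}\cap[q_1,q_2]$ has mass at least $1/4$. Its length is then at least $1/(4M)$, so

$$v'(q_2)-v'(q_1)\ge1/(8M).$$

If $v'(q_2)>0$, convexity gives $1/4=\int_{q_2}^\infty g\le M/v'(q_2)$. Hence $v'(q_2)\le4M$, and likewise $-v'(q_1)\le4M$. It follows that $M\ge1/8$.

A log-concave density on $\mathbb R$ has variance at most $M^{-2}$ (Fradelizi, 1999). Its Poincaré constant is at most $12$ times its variance (Bobkov, 1999). The function $v'(t)-t+\nu$ has mean zero under $g$, so

$$\int g\,\big(v'(t)-t+\nu\big)^2\le C\varepsilon^2.$$

By the Gaussian logarithmic Sobolev inequality (Gross, 1975), the left side is at least $2\,\mathrm{KL}(g\,\|\,\mathcal N(\nu,1))$. Since $h^2\le\mathrm{KL}$, this proves (13). $\square$

### 4.3 Type-I error control for any statistic

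Take $n$ i.i.d. test observations $(X_i,y_i)$, and a regressor $\widehat\nu_{-j}$ fitted on independent data. The residual permutation test permutes the residuals $X_i^j-\widehat\nu_{-j}(X_i^{-j})$, rebuilds the $j$-th column and recomputes a statistic. The statistic is arbitrary; CPI uses the loss of a black-box model. The p-value $P_j$ is the fraction of permutations whose statistic is at least as extreme as the observed one.

**Corollary 4.3** (Type-I error)**.** *Suppose that Assumption 1 and the hypotheses of Theorem 4.2 hold, and let $\sigma_j=\sigma/|A^{-1}e_j|$. There is $h_j(A)\ge0$ with $\mathbb Eh_j(A)^2\le C/r$ such that, for every statistic and every response with $y\perp\!\!\!\perp X^j\mid X^{-j}$,*

$$\mathbb P(P_j\le\alpha\mid A,\text{training data})\le\alpha+\sqrt n\,\Big(h_j(A)+\frac{\|\widehat\nu_{-j}-\nu_{-j}\|_{L^2}}{2\sigma_j}\Big).$$

*Proof.* Let $h_j(A)^2$ be the expectation in Theorem 4.2, taken given $A$. Let $P$ be the law of $(X,y)$. Let $Q$ have the same law of $(X^{-j},y)$, with $X^j$ equal to $\widehat\nu_{-j}(X^{-j})$ plus independent $\mathcal N(0,\sigma_j^2)$ noise. Under $Q^{\otimes n}$ the residuals are i.i.d. and independent of the rest, so the p-value is valid.

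Under the null, the law of $X^j$ given $(X^{-j},y)$ is its law given $X^{-j}$. Two Gaussians with variance $\sigma_j^2$ and means $a,b$ are at Hellinger distance at most $|a-b|/(2\sigma_j)$. By the triangle inequality, $h(P,Q)$ is at most the term in parentheses. We conclude with $\mathrm{TV}(P^{\otimes n},Q^{\otimes n})\le\sqrt n\,h(P,Q)$. $\square$

When $r$ is of order $p$, dropping assumption (2) therefore costs $O(\sqrt{n/p})$ in type-I error. Example A.3 shows that the threshold $n\asymp p$ is sharp.

## 5 Conclusion / Perspectives

### 5.1 Conclusions

For generically mixed covariates, the additive noise assumption behind CPI can be derived as a limit theorem. Under a second-moment bound, its Gaussian form is equivalent to a thin shell for the Fourier transform of $\sqrt f$. For noisy sources, two regressions asymptotically determine the conditional law, whatever the signal. For smooth log-concave sources, the conditional mean alone supports valid tests as long as $n\ll p$.

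### 5.2 Perspectives

Some mixing is necessary: if $A=I$, the conditional laws are those of the sources. Example A.1 treats fixed matrices for independent sources, and the general case is open. We do not claim that the exponent $1/3$ is optimal, and Theorem 4.1 has no explicit rate. For rough densities, we have not excluded a limit in (2) with a common non-Gaussian noise.

The results do not remove the cost of estimating $\nu_{-j}$. Controlling the false discovery rate over all covariates would also require bounds in the tails of the p-values, which total variation does not provide.

## A Some explicit examples

**Example A.1** (Independent sources)**.** Let the sources be i.i.d. with unit variance and density $f_0$, where $\sqrt{f_0}\in H^1(\mathbb R)$. The density may be multimodal or have zeros. Let $\mathcal I_0=4\|(\sqrt{f_0})'\|_2^2$ be its Fisher information.

The coordinates of $\xi$ are i.i.d. with second moment $\mathcal I_0/4$. By the law of large numbers, Theorem 3.5 applies with $\sigma^2=1/\mathcal I_0$.

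If $A$ is orthogonal, the covariates are uncorrelated with unit variance, so linear regression explains nothing. Yet the limiting conditional variance is $1/\mathcal I_0$, which is less than $1$ unless $f_0$ is Gaussian. The regression $\nu_{-j}$ therefore stays nonlinear in the limit.

Suppose in addition that $f_0=e^{-v}$, with $v\in C^2$ and $0\le v''\le L$. For a fixed direction $\theta$, the curvature $\sum_k\theta_k^2v''(S^k)$ has mean $\mathcal I_0\ge1$ and variance at most $L^2\sum_k\theta_k^4$. Inequality (13) then gives

$$h_j(A)^2\le CL^2\sum_k\theta_k^4$$

for every deterministic invertible $A$. It is enough that the $j$-th column of $A^{-1}$ be spread out.

**Example A.2** (Convex bodies)**.** If $f$ is uniform on a convex body, every $f_{\theta,z}$ is uniform on an interval. So $D(f,\sigma)$ exceeds a universal positive constant for all $\sigma$. The upper bound on the Hessian in Theorem 4.2 therefore cannot simply be dropped.

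**Example A.3** (Failure when $n\gg p$)**.** Let $S=W+Z$, with $W$ uniform on the ball of radius $\sqrt p$, and let $A$ be a uniform orthogonal matrix. Theorem 4.2 applies with $L=1$ and $r\ge p/2$. By rotation invariance, $X$ has the law of $S$ and $\nu_{-j}=0$.

For $Q=|X|^2$, a direct computation gives $\mathbb EQ=2p+O(1)$ and $\operatorname{Var}Q=6p+O(1)$. Rotation invariance then yields

$$\operatorname{Cov}\big((X^j)^2,|X^{-j}|^2\big)=\frac{p-1}{p(p+2)}\Big(\operatorname{Var}Q-\frac{2(\mathbb EQ)^2}p\Big)\longrightarrow-2.$$

Take the response $y=-(|X^{-j}|^2-\mathbb E|X^{-j}|^2)/\sqrt p$, for which $X^j$ is null. Take the model $\widehat m(X)=(X^j)^2$ and the exact regressor $\widehat\nu_{-j}=0$. Both $y$ and $\widehat m(X)$ have bounded fourth moments.

Permuting the residuals changes the squared loss only through $T=\sum_iy_i(X_i^j)^2$, and CPI rejects for large $T$. The observed value is

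$$T=(2+o(1))\,n/\sqrt p+O_{\mathbb P}(\sqrt n).$$

Given the data, the permuted statistic has mean $O_{\mathbb P}(\sqrt n)$ and variance $O_{\mathbb P}(n)$. If $p\to\infty$ and $n/p\to\infty$, Chebyshev's inequality gives $P_j\to0$ in probability. The type-I error thus tends to $1$.

By the proof of Corollary 4.3, this also shows that the rate $1/r$ in Theorem 4.2 cannot be replaced by $o(1/r)$.
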